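\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\K}{\mathrm{K}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\RRP}{RowRP}
\DeclareMathOperator{\CRP}{ColRP}
\DeclareMathOperator{\RS}{RowSupp}
\DeclareMathOperator{\CS}{ColSupp}
\DeclareMathOperator{\rank}{rank}
\newenvironment{smatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Revealing the Rank Profile Matrix by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank profile matrix records the row and column rank profiles of every
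leading sub-matrix of a matrix. In an ISSAC'15 paper, Dumas, Pernet and Sultan
showed that it exists and is unique, and gave conditions on the pivoting under
which a PLUQ decomposition reveals it, or reveals one of the two rank profiles.
Here we derive both theorems from a single remark: taking linear combinations
of columns can only shrink the row rank profile. Applied to the first columns
of a matrix, this remark defines the rank profile matrix. Applied to a Schur
complement, and followed by a count, it gives all four parts of the theorem on
pivoting. The proofs use no induction and no auxiliary factorization. They also
show that the conditions placed on the Schur complement are necessary, and they
locate a hypothesis that the original statement leaves to its context.
\end{abstract}

\section{Introduction}

In exact linear algebra, Gaussian elimination is often run to find out which
rows and columns of a matrix are the first independent ones. Whether its pivots
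give this information depends on how they are chosen and moved.

Let $A$ be an $m\times n$ matrix of rank $r$ over a field $\K$. Among all
increasing sequences of $r$ indices of independent rows, the first in
lexicographic order is the \emph{row rank profile} $\RRP(A)$, which we treat as
a set. The \emph{row support} $\RS(A)$ is the set of indices of the non-zero
rows. The column versions are $\CRP(A)=\RRP(A^T)$ and $\CS(A)=\RS(A^T)$. A
\emph{PLUQ decomposition} is a factorization $A=PLUQ$ in which $P$ and $Q$ are
permutation matrices, $L$ is $m\times r$ lower triangular, $U$ is $r\times n$
upper triangular, and both have non-zero diagonal entries.

\paragraph{Rank profiles and pivoting}
Eliminations that treat the rows in order find the row rank
profile~\cite{IMH82,JPS13}. Dumas, Pernet and Sultan gave an elimination that
finds both profiles of all leading sub-matrices~\cite{DPS13}. In~\cite{DPS15}
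they gathered these profiles in the rank profile matrix $\RPM{A}$, and proved
two theorems about it.

The first is that $\RPM{A}$ exists and is unique. It is proved
in~\cite{DPS15,DPS17} by induction on the rows. The matrix $\RPM{A}$ is also
the middle factor of a Bruhat, or LEU, decomposition~\cite{MS05,Mal10}. This
gives a shorter proof, written out recently by Okunev~\cite[Lemma~1]{Oku26}:
one reduces $A$ by triangular row and column operations, and checks that they
end in a sub-permutation matrix and preserve the leading ranks.

The second, \cite[Theorem~2]{DPS15} (see also \cite[Theorem~20]{DPS17}), is the
main result, on which the classification of pivoting strategies rests. It tells
when the pivots of a leading sub-matrix and those of the Schur complement
together reveal $\RRP(A)$, $\CRP(A)$ or $\RPM{A}$. We know of no proof other
than that of its authors. It splits $A$ into an eliminated part and a
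remainder, and then uses three separate arguments: a block computation for the
zero block of the remainder, a discussion of row dependencies for the rank
profiles, and an additivity property of rank profile matrices, justified only
by a disjointness of supports.

We keep this splitting and its intermediate goals, but replace the three
arguments by one count, Lemma~\ref{lem:split}. Section~\ref{sec:rpm} constructs
$\RPM{A}$ from nested row rank profiles, in a form suited to this count.
Section~\ref{sec:ingredients} describes partial eliminations and proves the
lemma, and Section~\ref{sec:reveal} deduces the main theorem.
Section~\ref{sec:algo} applies it to the iterative strategies of~\cite{DPS15}.

The tools are classical. Nested index sets are the usual labels of Schubert
cells of flags~\cite[Ch.~10]{Ful97}, and of bases of flag
matroids~\cite[Ch.~1]{BGW03}. Lemma~\ref{lem:split} refines Guttman's rank
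formula for a Schur complement~\cite{Gut46}, and in matroid terms it describes
the greedy basis of a contraction. Our contribution is the short derivation of
the main theorem from them. No cited result is used in the proofs.

We write $[s]=\{1,\dots,s\}$, and $\sqcup$ for a disjoint union. The leading
$s\times t$ sub-matrix of $A$ is $A_{1..s,1..t}$, and $A^{(t)}=A_{1..m,1..t}$
consists of the first $t$ columns.

\section{The rank profile matrix}\label{sec:rpm}

We use the greedy description of the row rank profile: $i\in\RRP(A)$ if and
only if row $i$ is not a linear combination of the rows above it. Indeed, for
each $s$, the rows with this property among the first $s$ form a basis of the
span of the first $s$ rows, so no independent set has more indices in $[s]$.
This description gives
\begin{equation}\label{eq:trunc}
  \RRP(A_{1..s,1..t})=\RRP(A^{(t)})\cap[s].
\end{equation}

\begin{lemma}\label{lem:shrink}
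If the columns of $B$ are linear combinations of those of $A$, then
$\RRP(B)\subseteq\RRP(A)$.
\end{lemma}
\begin{proof}
As $B=AT$ for some $T$, any linear relation between the rows of $A$ also holds
between those of $B$.
\end{proof}

\begin{definition}
A \emph{sub-permutation matrix} is a $0/1$ matrix with at most one $1$ in each
row and in each column. Its rank is thus its number of ones.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{DPS15}}]\label{th:rpm}
For every $A\in\K^{m\times n}$, exactly one $m\times n$ sub-permutation matrix
$R$ satisfies $\rank R_{1..s,1..t}=\rank A_{1..s,1..t}$ for all $s,t$. It is
the \emph{rank profile matrix} $\RPM{A}$. Moreover,
\begin{equation}\label{eq:column}
  \text{column $t$ of $\RPM{A}$ is the indicator vector of }
  \RRP(A^{(t)})\setminus\RRP(A^{(t-1)}).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shrink}, the sets $\RRP(A^{(t)})$ form an increasing chain,
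starting from $\emptyset$ at $t=0$. Their size, $\rank A^{(t)}$, grows by at
most one at each step. Hence~\eqref{eq:column} defines a sub-permutation matrix
$R$. The number of ones in $R_{1..s,1..t}$ is $|\RRP(A^{(t)})\cap[s]|$, which
is $\rank A_{1..s,1..t}$ by~\eqref{eq:trunc}. Uniqueness holds because the
numbers of ones in the leading sub-matrices determine a $0/1$ matrix, by
inclusion--exclusion.
\end{proof}

\begin{example}
For $A=\begin{smatrix}0&1&1\\0&2&2\\1&1&0\\1&0&0\end{smatrix}$ the chain is
$\{3\}\subset\{1,3\}\subset\{1,3,4\}$, so that
$\RPM{A}=\begin{smatrix}0&1&0\\0&0&0\\1&0&0\\0&0&1\end{smatrix}$.
\end{example}

\begin{lemma}\label{lem:prop}
The map $A\mapsto\RPM{A}$ commutes with transposing, with taking a leading
sub-matrix, and with inserting a zero row or column. Furthermore,
$\RS(\RPM{A})=\RRP(A)$ and $\CS(\RPM{A})=\CRP(A)$.
\end{lemma}
\begin{proof}
Each operation, applied to both $A$ and $\RPM{A}$, preserves the equality of
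their leading ranks, so uniqueness applies. The supports are given
by~\eqref{eq:column} and its transpose.
\end{proof}

\section{Ingredients of a partial elimination}\label{sec:ingredients}

After $k$ pivots have been eliminated, one has a \emph{partial PLUQ
decomposition}
\begin{equation}\label{eq:partial}
  A=P_1\begin{bmatrix}L_1\\M_1&I_{m-k}\end{bmatrix}
       \begin{bmatrix}U_1&V_1\\&H\end{bmatrix}Q_1 .
\end{equation}
The $k\times k$ triangular matrices $L_1$ and $U_1$ are invertible, since
pivots are non-zero. We fix a leading sub-matrix $A_1=A_{1..\ell,1..p}$ with
$\ell,p\geq k$. Transposing~\eqref{eq:partial} gives a decomposition of the
same kind for $A^T$, with Schur complement $H^T$. Every statement on rows
therefore has a counterpart on columns.

\paragraph{Pivots and permutations}
Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ list the rows and the columns of $A$ in
the order in which they appear in $P_1^TAQ_1^T$. The pivots are at the
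positions $(a_1,b_1),\dots,(a_k,b_k)$ of $A$. They are the ones of the
\emph{pivoting matrix}
$\Pi_{P_1,Q_1}=P_1\begin{smatrix}I_k\\&0\end{smatrix}Q_1$, whose row support is
$\I=\{a_1,\dots,a_k\}$. The pivoting matrix of a complete PLUQ decomposition is
defined likewise, with the rank in place of $k$.

\begin{definition}\label{def:perm}
The permutation $P_1^T$ is \emph{$h$-monotonically increasing} if
$a_{h+1}<\dots<a_m$, and \emph{confined} if $\{a_1,\dots,a_\ell\}=[\ell]$.
Likewise, $Q_1^T$ is $h$-monotonically increasing if $b_{h+1}<\dots<b_n$, and
confined if $\{b_1,\dots,b_p\}=[p]$.
\end{definition}

The first notion is from~\cite{DPS15}. The second holds whenever the
permutations come from an elimination of $A_1$, which is the setting considered
there.

\paragraph{The Schur complement in place}
For an $(m-k)\times(n-k)$ matrix $X$, let
\[
  \widehat{X}=P_1\begin{bmatrix}0_{k\times k}\\&X\end{bmatrix}Q_1 .
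\]
This moves entry $(x,y)$ of $X$ to position $(a_{k+x},b_{k+y})$, and fills the
pivot rows and columns with zeros. With $S=\widehat{H}$,
equation~\eqref{eq:partial} reads
\[
  A-S=P_1\begin{bmatrix}L_1\\M_1\end{bmatrix}
         \begin{bmatrix}U_1&V_1\end{bmatrix}Q_1 .
\]
The pivot columns of $A$ thus form the matrix
$P_1\begin{smatrix}L_1\\M_1\end{smatrix}U_1$. As $U_1$ is invertible,
\begin{equation}\label{eq:span}
  \text{the columns of $A-S$ lie in the span of the $k$ pivot columns of $A$.}
\end{equation}

\begin{lemma}\label{lem:split}
If $\RRP(A_1)=\I$, then for all $t$ with $\max(p,b_1,\dots,b_k)\leq t\leq n$,
\[
  \RRP(A^{(t)})=\I\sqcup\RRP(S^{(t)}).
\]
\end{lemma}
\begin{proof}
The columns of $A^{(p)}$, and by~\eqref{eq:span} those of $S^{(t)}$, are
combinations of columns of $A^{(t)}$. By Lemma~\ref{lem:shrink},
$\RRP(A^{(t)})$ therefore contains both $\RRP(A^{(p)})\supseteq\I$ and
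$\RRP(S^{(t)})$. The sets $\I$ and $\RRP(S^{(t)})$ are disjoint, as $S$
vanishes on the pivot rows. Together they have $k+\rank S^{(t)}$ elements,
which is at least $\rank A^{(t)}$ by~\eqref{eq:span}.
\end{proof}

\section{How pivots reveal rank profiles}\label{sec:reveal}

A PLUQ decomposition $H=P_2L_2U_2Q_2$ completes~\eqref{eq:partial} into a PLUQ
decomposition of $A$, with permutations
$P=P_1\begin{smatrix}I_k\\&P_2\end{smatrix}$ and
$Q=\begin{smatrix}I_k\\&Q_2\end{smatrix}Q_1$. Write $\Pi$, $\Pi_1$ and $\Pi_2$
for $\Pi_{P,Q}$, $\Pi_{P_1,Q_1}$ and $\Pi_{P_2,Q_2}$. By definition,
\begin{equation}\label{eq:pi}
  \Pi=\Pi_1+\widehat{\Pi_2}.
\end{equation}
We can now state the main theorem, with the numbering
of~\cite[Theorem~2]{DPS15}. That theorem consists of the form of $H$ in~(a) and
the implications from left to right in (b)--(d). Confinement, which is part of
its setting, is assumed here only where it is needed (see
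Remark~\ref{rem:confined}).

\begin{theorem}\label{th:main}
With the notation above, name the following clauses:
\begin{enumerate}[(i)]
\item $\RRP(A_1)=\RS(\Pi_1)$;
\item $\CRP(A_1)=\CS(\Pi_1)$;
\item $\RPM{A_1}$, padded with zeros to size $m\times n$, equals $\Pi_1$;
\item $\RRP(H)=\RS(\Pi_2)$;
\item $\CRP(H)=\CS(\Pi_2)$;
\item $\RPM{H}=\Pi_2$;
\item $P_1^T$ is $k$-monotonically increasing, or else $p=n$ and $P_1^T$ is
  confined and $\ell$-monotonically increasing;
\item $Q_1^T$ is $k$-monotonically increasing, or else $\ell=m$ and $Q_1^T$ is
  confined and $p$-monotonically increasing.
\end{enumerate}
Then:
\begin{enumerate}[(a)]
\item Assume (i), (ii) or (iii). If the pivots lie in $A_1$, then
  $S_{1..\ell,1..p}=0$. In particular, if $P_1^T$ and $Q_1^T$ are confined,
  then $H=\begin{smatrix}0_{(\ell-k)\times(p-k)}&*\\ *&*\end{smatrix}$.
\item Under (i) and (vii): \ (iv) $\iff \RRP(A)=\RS(\Pi)$.
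\item Under (ii) and (viii): \ (v) $\iff \CRP(A)=\CS(\Pi)$.
\item Under (iii), (vii) and (viii): \ (vi) $\iff \RPM{A}=\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clause (iii) places the pivots in $A_1$, and implies (i) and (ii) by
Lemma~\ref{lem:prop}.

\smallskip\noindent(a)
Up to transposition, assume (i). Take $t=p$ in Lemma~\ref{lem:split} and
intersect with $[\ell]$. This gives $\I=\I\sqcup\RRP(S_{1..\ell,1..p})$, so
$S_{1..\ell,1..p}=0$. If both permutations are confined, the pivots lie in
$A_1$, and the leading $(\ell-k)\times(p-k)$ block of $H$ is moved into this
zero block.

\smallskip\noindent(b)
Row $x$ of $H$ is moved to row $\alpha(x)=a_{k+x}$ of $S$. We first note that
\begin{equation}\label{eq:order}
  \text{the non-zero rows of $H$ keep their order in $S$.}
\end{equation}
This is immediate in the first case of (vii). In the second case, the first
$\ell$ rows of $S$ vanish by~(a), and the others are rows
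$a_{\ell+1}<\dots<a_m$. Neither zero rows and columns nor the order of the
columns affect the dependencies between non-zero rows, so
$\RRP(S)=\alpha(\RRP(H))$. Lemma~\ref{lem:split} with $t=n$, and~\eqref{eq:pi},
now give
\[
  \RRP(A)=\I\sqcup\alpha(\RRP(H)),\qquad
  \RS(\Pi)=\I\sqcup\alpha(\RS(\Pi_2)).
\]
The claim follows, as $\alpha$ is injective.

\smallskip\noindent(c)
This is the transpose of (b).

\smallskip\noindent(d)
For $t>p$, apply Lemma~\ref{lem:split} at $t-1$ and at $t$. The set $\I$
cancels in~\eqref{eq:column}, so $\RPM{A}$ and $\RPM{S}$ have the same column
$t$. By transposition, they have the same row $s$ for every $s>\ell$. Hence
they agree outside the leading $\ell\times p$ block, and $\Pi_1$ is zero there.
Inside this block, $\RPM{A}$ agrees with $\Pi_1$ by (iii), and $\RPM{S}$ is
zero by (a), both through Lemma~\ref{lem:prop}. Therefore
\[
  \RPM{A}=\Pi_1+\RPM{S}.
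\]
By~\eqref{eq:order} and its transpose, $H$ and $S$ arise from one and the same
matrix by inserting zero rows and columns. So $\RPM{S}=\widehat{\RPM{H}}$, by
Lemma~\ref{lem:prop}. Comparing with~\eqref{eq:pi}, we get $\RPM{A}=\Pi$ if and
only if $\RPM{H}=\Pi_2$.
\end{proof}

Clauses (vii) and (viii) serve only to obtain~\eqref{eq:order} and its
transpose, and may be replaced by these weaker conditions.

\begin{remark}\label{rem:confined}
In~\cite{DPS15}, the text introducing the theorem says that the pivots come
from the elimination of $A_1$, but the displayed statement does not repeat
this. The hypothesis cannot simply be dropped. Take
\[
  A=\begin{smatrix}1&0\\0&0\\0&1\\0&1\end{smatrix},\qquad k=1,\quad
  \ell=p=2,\quad (a_1,\dots,a_4)=(1,4,2,3),\quad Q_1=I_2 .
\]
Then $H=\begin{bmatrix}1&0&1\end{bmatrix}^T$, and we may take identity matrices
for $P_2$ and $Q_2$. Clauses (i)--(vi) and (viii) hold, $p=n$, and $P_1^T$ is
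$\ell$-monotonically increasing, but not confined. Here $H_{1,1}\neq0$, and
$\RS(\Pi)=\{1,4\}$ while $\RRP(A)=\{1,3\}$. Without confinement, the form of
$H$ in (a) and the conclusions of (b) and (d) all fail.
\end{remark}

\begin{remark}
For the particular algorithm of~\cite{DPS13}, the equality $\Pi=\RPM{A}$ comes
from the triangularity of $P\begin{bmatrix}L&0\end{bmatrix}P^T$ and of its
counterpart for $U$. That argument does not cover Theorem~\ref{th:main}, whose
hypotheses leave the order of the first $k$ pivots free. For
$A=A_1=\begin{smatrix}2&1\\1&1\end{smatrix}$ and $k=2$, take
$P=Q=\begin{smatrix}0&1\\1&0\end{smatrix}$ and
$L=U^T=\begin{smatrix}1&0\\1&1\end{smatrix}$. Then $A=PLUQ$ and
$\Pi=I_2=\RPM{A}$, yet $PLP^T$ is not lower triangular. This also shows that
the conversion to an LEU decomposition in~\cite[Theorem~3]{DPS15} needs a
condition on the order of the pivots.
\end{remark}

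\section{Iterative algorithms for rank profiles}\label{sec:algo}

An iterative elimination chooses a pivot $(i,j)$, brings it to position
$(1,1)$, and continues on $H$. Row $i$ is moved either by a
\emph{transposition} with row $1$, or by the \emph{rotation}
$(a_1,\dots,a_m)=(i,1,\dots,i-1,i+1,\dots,m)$. The same two choices exist for
column $j$. Theorem~\ref{th:main} gives the profiles revealed by the strategies
in~\cite[Table~1]{DPS15}.

\begin{corollary}
The following statements hold, together with their transposes.
\begin{enumerate}
\item If each pivot is in the first non-zero row, then $\RS(\Pi)=\RRP(A)$.
\item If each pivot is the leftmost non-zero entry of that row, and columns are
  moved by rotations, then $\Pi=\RPM{A}$.
\item If each pivot $(i,j)$ is the only non-zero entry of the leading
  $i\times j$ sub-matrix, and rows are moved by rotations, then
  $\RS(\Pi)=\RRP(A)$. If columns are moved by rotations too, then
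  $\Pi=\RPM{A}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use induction on the rank, applying Theorem~\ref{th:main} with $k=1$ and
$\ell=i$. A rotation is $1$-monotonically increasing, so it gives (vii) on rows
and (viii) on columns. In the first two statements take $p=n$. Then (vii) also
holds for a row transposition, which fixes the rows below $i$. Clause (i) holds
in the first statement, and (iii) in the second. In the third take $p=j$, so
that (iii) holds.
\end{proof}

\end{document}
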